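# The Worst-Case Redundancy of Backoff Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that Kneser-Ney smoothing is an optimal universal code for sparse text. We assume nothing about how the text was generated, and compare against all estimators. First, we group texts by their $n$-gram count statistics. Even an estimator told these statistics in advance can improve on the worst-case redundancy of Kneser-Ney only slightly. For texts with power-law counts and short sentences, the possible gain is doubly logarithmic in the text length per distinct $n$-gram, and this order is attained. Second, we determine the minimax redundancy of texts whose numbers of distinct $n$-grams grow as powers of the length. It has the form $A+\frac12B$ for explicit $A$ and $B$, and Kneser-Ney achieves it. Over large vocabularies and with their best parameters, absolute discounting has redundancy $A+\frac32B$, and the Jelinek-Mercer baseline $A+\frac52B$. This is the order in which the three methods are ranked empirically.

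*Key words:* Language modeling, universal compression, Kneser-Ney smoothing, minimax redundancy

## 1 Introduction

An $n$-gram language model must assign probabilities to many word sequences that it has never seen. The most successful smoothing methods do so by backing off to shorter contexts. In the experiments of Chen and Goodman [2], the Kneser-Ney model [3] and its variants consistently outperformed absolute discounting [4], which in turn outperformed the Jelinek-Mercer baseline [5].

Jevtić and Orlitsky [1] pointed out that experiments leave open how much a method not yet invented could gain. They proposed to judge smoothing by its worst-case redundancy, and computed this redundancy for the additive rules. For backoff models their evidence remained empirical. Classical redundancy asymptotics fix the vocabulary and let the text grow, and in that limit new $n$-grams, for which backoff exists, contribute only a bounded number of events.

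In this paper we carry out the worst-case analysis for backoff models. Consider a model of order $k$ and a text of $n$ symbols with $N$ distinct $k$-grams. We obtain three results.

* We bound the redundancy of Kneser-Ney on every text (Theorem 1). The main term is a sum of conditional mutual informations, computed over the distinct grams of each length.
* We show that this term is unavoidable, even for an estimator that knows the count statistics of the text (Theorem 2). If the counts have a power-law tail and the sentences are short, no method can lower the worst-case redundancy by more than $O(N\ln\ln n)$, while the redundancy itself can be of order $N\ln n$. The factor $\ln\ln n$ cannot be removed (Theorem 3).
* For texts with at most $n^{\beta_i}$ distinct $i$-grams, we find the minimax redundancy with its leading constant and show that Kneser-Ney attains it (Theorem 4). We also find the larger constants of absolute discounting and Jelinek-Mercer smoothing (Theorem 5).

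To our knowledge, no backoff model was previously known to be minimax for individual texts.

Section 2 sets the notation. Section 3 defines redundancy and reviews earlier work. Section 4 describes the backoff models and bounds the redundancy of Kneser-Ney. Section 5 proves its optimality among texts with given statistics, and Section 6 compares the three models. Section 7 discusses the results and some open problems.

## 2 $n$-gram Language Models

We fix the order $k\ge2$ and reserve $n\ge16$ for the length of the text. Logarithms are natural. Constants in $O(\cdot)$ depend only on $k$, and in Section 6 also on the exponents fixed there.

The vocabulary $\mathcal A$ has $V$ symbols. One is the end marker $\dashv$, and the others are *words*. A *text* is a sequence $x\in\mathcal A^n$ ending in $\dashv$. The end markers cut it into sentences, possibly empty. Let $\ell$ be the length of the longest sentence, including its end marker. Each sentence is padded on the left with $k-1$ copies of a begin marker $\vdash$, which is not in $\mathcal A$ and is never predicted.

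For $1\le i\le k$, an *$i$-gram* is a string of $i$ consecutive symbols of a padded sentence that ends in a symbol of $x$. Let $\mathcal G_i$ be the set of distinct $i$-grams, $N_i=|\mathcal G_i|$, and $N=N_k$. Every gram is a suffix of a $k$-gram, so $N_i\le N$.

Let $c(g)$ be the number of occurrences of the gram $g$, and let $c(u\,\cdot)=\sum_wc(uw)$. As in [2], $N_{1+}$ counts the distinct grams obtained by replacing each dot with a symbol. Thus $N_{1+}(u\,\cdot)$ is the number of distinct symbols following $u$, and $N_{1+}(\cdot\,g)$, the *continuation count* of $g$, is the number of distinct symbols preceding $g$.

A $k$-gram model predicts each symbol from its *context*, the preceding $k-1$ symbols of the padded sentence. The highest probability that any such model assigns to $x$ is
$$\hat p(x)=\prod_{uw\in\mathcal G_k}\left(\frac{c(uw)}{c(u\,\cdot)}\right)^{c(uw)} .$$

## 3 Universal Compression

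### 3.1 Redundancy

An *estimator* is any probability distribution $q$ over $\mathcal A^n$. A smoothing method defines an estimator by predicting each symbol from the counts of the text before it. The redundancy of $q$ on a text $x$, and its worst-case redundancy on a set $\mathcal T$ of texts of length $n$, are
$$\hat R(q,x)=\ln\frac{\hat p(x)}{q(x)},\qquad \hat R(q,\mathcal T)=\max_{x\in\mathcal T}\hat R(q,x).$$
Shtarkov [6] showed that the *minimax redundancy* of $\mathcal T$ is
$$\hat R(\mathcal T)\stackrel{\rm def}{=}\min_q\hat R(q,\mathcal T)=\ln\sum_{x\in\mathcal T}\hat p(x).\tag{1}$$

### 3.2 Previous Results

For a fixed vocabulary, Jacquet and Szpankowski [7] determined the minimax redundancy of Markov sources up to a vanishing term. Large vocabularies have mostly been studied for *i.i.d.* sources, where precise minimax results [8] and bounds in terms of the observed counts [9] are known. Orlitsky, Santhanam, and Zhang [10] grouped sequences by their *profile*, the multiset of their counts, to bound the redundancy of patterns. That redundancy is $n^{1/3}$ up to logarithmic factors [11], and the approach extends to hidden Markov sources with few states [12].

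Teh [13] and Goldwater, Griffiths, and Johnson [14] derived Kneser-Ney smoothing as approximate inference in Pitman-Yor models. The redundancy of Pitman-Yor estimators in a single context was studied in [15]. For random samples, Falahatgar, Ohannessian, Orlitsky, and Pichapati proved risk bounds for absolute discounting [16] and competitive properties of Kneser-Ney [17]. Han, Niles-Weed, Shen, and Wu [18] obtained a nearly optimal competitive estimator for unigrams, and named $n$-grams as a direction for further work. None of these results gives the minimax redundancy of sparse $n$-gram texts, or the worst-case redundancy of a backoff model.

### 3.3 Texts with Given Counts

The *table* of a text lists its $k$-grams and their counts. We view it as a directed multigraph on the contexts. A $k$-gram $uw$ contributes $c(uw)$ edges from $u$ to the next context, which is the start context $\vdash^{k-1}$ if $w$ is the end marker. Texts are closed walks from the start. Hence a table comes from a text exactly when in-degrees equal out-degrees and every edge can be reached from the start.

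The following estimate is standard; compare [7].

**Lemma 1** For any text $x$, the sum of $\hat p(y)$ over the texts $y$ with the same table is at least
$$\exp\Big(-N-\frac12\sum_{g\in\mathcal G_k}\ln c(g)-\frac12\sum_u\ln c(u\,\cdot)\Big),$$
where $u$ ranges over the contexts of length $k-1$ that occur in $x$.

**Proof:** By the BEST theorem [19], a connected directed multigraph in which each vertex $u$ has in-degree and out-degree $m_u$ has at least $\prod_u(m_u-1)!$ Eulerian circuits. Permuting the copies of a $k$-gram does not change the text, so there are at least $\prod_u(c(u\,\cdot)-1)!/\prod_gc(g)!$ texts. Multiply by $\hat p(x)$ and use $\sqrt m\,(m/e)^m\le m!\le e\sqrt m\,(m/e)^m$. $\square$

## 4 Backoff Models

We use the interpolated form of each model. Write $u'$ for the context $u$ with its first symbol removed. The empty context backs off to the uniform distribution $1/V$, and a context not yet seen uses its backoff distribution unchanged. In the prediction formulas, all counts refer to the text read so far.

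### 4.1 Jelinek-Mercer and Absolute Discounting

The Jelinek-Mercer baseline has one weight $\lambda\in[0,1]$ for each context length:
$$p_{\rm JM}(w|u)=(1-\lambda)\frac{c(uw)}{c(u\,\cdot)}+\lambda\,p_{\rm JM}(w|u').$$
Absolute discounting has one discount $\delta\in(0,1)$ for each context length:
$$p_{\rm abs}(w|u)=\frac{\max(c(uw)-\delta,0)}{c(u\,\cdot)}+\frac{\delta N_{1+}(u\,\cdot)}{c(u\,\cdot)}\,p_{\rm abs}(w|u').$$

### 4.2 The Kneser-Ney Model

Kneser-Ney smoothing uses continuation counts in all but the longest contexts. Let $a(g)=c(g)$ for $k$-grams and $a(g)=N_{1+}(\cdot\,g)$ for shorter grams, and let $a(u\,\cdot)=\sum_wa(uw)$. Then
$$p_{\rm KN}(w|u)=\frac{\max(a(uw)-\delta,0)}{a(u\,\cdot)}+\frac{\delta N_{1+}(u\,\cdot)}{a(u\,\cdot)}\,p_{\rm KN}(w|u').\tag{2}$$
A single discount will suffice for our results. In data compression, this way of counting is called update exclusion [20].

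### 4.3 The Redundancy of Kneser-Ney

Two quantities govern the redundancy. The first is
$$L(x)=\sum_{g\in\mathcal G_k}\ln c(g).$$
For the second, let $X_1\ldots X_i$ be uniform over $\mathcal G_i$, so that rare and frequent grams weigh the same. For $i\ge2$, let $I_i$ be the conditional mutual information $I(X_1;X_i|X_2^{i-1})$. Explicitly,
$$N_iI_i=\sum_{vuw\in\mathcal G_i}\ln\frac{N_{1+}(\cdot\,u\,\cdot)}{N_{1+}(vu\,\cdot)\,N_{1+}(\cdot\,uw)},\tag{3}$$
where $v$ and $w$ are single symbols. Set $I_1=\ln(V/N_1)$, and define the *dictionary cost*
$$D(x)=\sum_{i=1}^kN_iI_i .$$

**Theorem 1** For every text $x$ and every $0<\delta\le0.9$,
$$\hat R(p_{\rm KN},x)\le D(x)+\Big(\frac12+O(\delta)\Big)L(x)+O\Big(N\ln\frac2\delta\Big).$$

**Proof:** At each position, expand (2) and keep only the term of the longest gram ending there that has occurred before. If the symbol itself is new, keep the uniform term. Each longer context $u$ contributes an *escape factor* $\delta N_{1+}(u\,\cdot)/a(u\,\cdot)$, or 1 if $u$ is new. The context of the retained gram contributes a *repeat factor* $(a(uw)-\delta)/a(u\,\cdot)$.

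A continuation count increases precisely when the gram one symbol longer is new. Therefore $u$ contributes a factor exactly when $a(uw)$ increases. Suppose that at the end of the text $u$ has $K$ positive counts $a_w$, with sum $m$. Whatever the order of the text, its factors multiply to the Pitman-Yor partition probability [21]
$$F_u=\frac{\delta^{K-1}(K-1)!}{(m-1)!}\prod_w\prod_{t=1}^{a_w-1}(t-\delta).$$
Hence
$$p_{\rm KN}(x)\ge V^{-N_1}\prod_uF_u,\tag{4}$$
where the product is over contexts of all lengths.

We have $\ln(m-1)!=(m-\frac12)\ln m-m+O(1)$ and $-\ln(1-\delta/t)=O(\delta/t)$. It follows that
$$-\ln F_u\le\sum_wa_w\ln\frac m{a_w}-K\ln K+\Big(\frac12+O(\delta)\Big)\sum_w\ln a_w+O\Big(K\ln\frac2\delta\Big).$$

Now sum over $u$. The first terms of the contexts of length $k-1$ add up to $-\ln\hat p(x)$. For $2\le i\le k$, the first terms of the contexts of length $i-2$ add up to
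$$\sum_{vuw\in\mathcal G_i}\ln\frac{N_{1+}(\cdot\,u\,\cdot)}{N_{1+}(\cdot\,uw)},$$
and the second terms of the contexts of length $i-1$ add up to $-\sum_{vuw\in\mathcal G_i}\ln N_{1+}(vu\,\cdot)$. By (3), these two sums together equal $N_iI_i$. The second term of the empty context combines with $V^{-N_1}$ to give $N_1I_1$.

The sums $\sum_w\ln a_w$ total $L(x)$ over the longest contexts. Over contexts of any other length they total at most $N$, since the continuation counts themselves do. Finally, the numbers $K$ total at most $kN$. $\square$

## 5 Texts with a Given Profile

No estimator can be best on every single text, since a competitor may memorize that text. We therefore give the competitor the count statistics of the text, and withhold only which words and grams have which statistics. We will show that the texts sharing these statistics have about $e^{D(x)}$ different tables, so that every estimator must pay the dictionary cost.

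### 5.1 Profiles

For $0\le i<k$, let $\mathcal G_i^+$ consist of the $i$-grams and the string $\vdash^i$. In particular, $\mathcal G_0^+$ contains only the empty string. Let $\mathcal G_k^+=\mathcal G_k$. The *left* and *right extensions* of $g\in\mathcal G_i^+$ are the strings $vg$ and $gw$ in $\mathcal G_{i+1}^+$. The *shape* of a string records its length and the positions of its begin and end markers.

Profiles are defined from the longest grams down.

* The profile of a $k$-gram consists of its shape and its count.
* The profile of a shorter string consists of its shape, the multiset of profiles of its left extensions, and the multiset of profiles of its right extensions.

The *profile of a text* is that of the empty string. Let $\mathcal T(x)$ be the set of texts with the same profile as $x$. This extends the profiles of [10] to $k$-grams.

The profile determines the length of the text and its counts of counts at every order. It also determines, without naming the contexts, the multiset of counts and of continuation counts in each context. In particular, $N$, $L$, $D$, and $\hat p$ are constant on $\mathcal T(x)$.

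Our error term is
$$\Delta(x)=L(x)+N\ln(\ell\ln n)+\ln V.$$

### 5.2 Counting the Texts

We construct texts with a given profile by rewiring the grams of $x$, one length at a time. Coloring edges by their neighborhoods in order to count graphs is an idea of Bordenave and Caputo [22], applied to compression in [23]. Their graphs have bounded average degree. Ours have arbitrary degrees, so we first prove a bound that holds for every graph. It uses edge switchings, as in [24].

**Lemma 2** Consider a simple bipartite graph with $m\ge1$ colored edges between *rows* and *columns*. Let $r(e)$ and $d(e)$ be the degrees of the row and the column of the edge $e$, and let $H$ be the entropy of the color of a uniformly chosen edge. The number of simple colored graphs in which every vertex keeps its degree in every color is at least
$$\exp\Big(\sum_e\ln\frac m{r(e)d(e)}-mH-3m\ln\ln(m+2)-O(m)\Big).$$

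**Proof:** Let $h=\ln(m+2)>1$. Split the edges into classes according to their color, $\lfloor\log_2r(e)\rfloor$, and $\lfloor\log_2d(e)\rfloor$. We rewire the classes one after another, each by permuting the column ends of its edges. This preserves all colored degrees, and the class of an edge can still be read from the resulting graph.

We claim that, whatever was done to the other classes, a class $\sigma$ with $s$ edges has at least
$$\prod_{e\in\sigma}\frac s{8h\,r(e)d(e)}\tag{5}$$
distinct rewirings that keep the graph simple. Let its row degrees lie in $[\rho/2,\rho)$ and its column degrees in $[\kappa/2,\kappa)$, where $\rho$ and $\kappa$ are powers of two. If $s<2\rho\kappa h$, then (5) is at most 1, and we leave the class unchanged.

Otherwise, number its edges $1,\ldots,s$. For $t=1,\ldots,s$, choose $t'\ge t$ and exchange the column ends of edges $t$ and $t'$. We always allow $t'=t$. We allow $t'>t$ if neither of the two new row-column pairs is currently an edge.

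Fewer than $\rho\kappa$ edges of the class have a column adjacent to the row of edge $t$. Likewise, fewer than $\rho\kappa$ have a row adjacent to its column. Thus step $t$ has at least $\max(1,s-t+1-2\rho\kappa)$ choices. Different sequences of choices give different permutations, so the number of permutations obtained is at least
$$(s-2\rho\kappa)!\ge s!\,s^{-s/h}\ge s!\exp(-s)\ge(s/8)^s.$$
Two permutations give the same edge set only if they differ by reordering edge ends at common vertices. Hence each edge set arises at most $\prod_{e\in\sigma}r(e)d(e)$ times. This proves (5).

Multiplying (5) over the classes, the logarithm of the number of graphs is at least
$$\sum_e\ln\frac m{r(e)d(e)}-\sum_\sigma|\sigma|\ln\frac m{|\sigma|}-m\ln(8h).$$
The middle sum is $m$ times the entropy of the class of a random edge, and that entropy is at most $H+2\ln(1+\log_2m)$. $\square$

**Lemma 3** The texts in $\mathcal T(x)$ have at least $\exp(D(x)-O(\Delta(x)))$ distinct tables.

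**Proof:** The *depth* of a $k$-gram is the length of the shortest walk from the start context that ends with it. Depths are at most $\ell$. They are the unique positive integers obeying the following rule: a $k$-gram leaving the start has depth 1, and any other has depth one more than the least depth of a $k$-gram entering its context.

Define *types* exactly as profiles, except that each $k$-gram also records its depth.

*Describing the types.* A type is a rooted tree whose nodes carry shapes, and whose nodes of length $k$ also carry a count and a depth. There is a prefix code for such trees that uses $O(1)$ bits per node, plus $O(\ln c+\ln\ell)$ bits for each node with a count $c$. A string of length $j$ appears $2^{j-i}$ times in the trees of $\mathcal G_i^+$, once for each sequence of left and right deletions. So for each $i$, the types of all members of $\mathcal G_i^+$ have total description length
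$$O(N+L(x)+N\ln\ell).\tag{6}$$

*Rewiring.* We build sets $\mathcal G_0',\ldots,\mathcal G_k'$ of strings, each string labeled with a type. We ensure that every string has the shape stated in its label, and that the labels of its left and right extensions are those listed in its label. As a result, $\mathcal G_i'$ and $\mathcal G_i^+$ carry the same multiset of types.

The empty string and the two markers keep their types. The types of the $N_1-1$ words of $x$ are given to arbitrary distinct words. The number of choices is at least
$$\binom{V-1}{N_1-1}\ge\frac{\exp(N_1I_1)}V.$$

Let $2\le i\le k$, and suppose the sets up to $\mathcal G_{i-1}'$ have been built. Each $\bar u\in\mathcal G_{i-2}^+$ defines a simple bipartite graph. Its rows are the left extensions $v\bar u$, its columns are the right extensions $\bar uw$, and its edges are the strings $v\bar uw\in\mathcal G_i^+$, colored by their types.

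Fix a type-preserving bijection $u\mapsto\bar u$ from $\mathcal G_{i-2}'$ to $\mathcal G_{i-2}^+$. Since $u$ and $\bar u$ have the same type, their left extensions can be matched in a type-preserving way, and so can their right extensions. This transfers the graph of $\bar u$ to $u$. Replace it by any simple graph with the same colored degrees, and put its edges $vuw$ in $\mathcal G_i'$, labeled by their colors.

Each string of $\mathcal G_{i-1}'$ is a row of exactly one graph and a column of exactly one graph, so it receives the extensions its label requires. The shape of $vuw$ is determined by its row and its column. Both agree with its color, because each had an edge of that color before the replacement.

We count the choices by applying Lemma 2 to each graph. By (3), the main terms add up to at least $N_iI_i$. The extra edge $\vdash^i$, present when $i<k$, does not lower this sum: it has a column to itself, and it raises $m\ln m$ by at least as much as it raises $r\ln r$ for its row. Entropy is at most the average length of a prefix code, so the terms $mH$ add up to at most (6). Thus there are at least $\exp(N_iI_i-O(\Delta))$ choices for $\mathcal G_i'$, and at least $\exp(D-O(\Delta))$ labeled structures in all.

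*From structures to texts.* Give each string of $\mathcal G_k'$ the count in its label. The type of a context other than the start lists the counts and depths of all $k$-grams entering and leaving it. Hence each such context has equal in-degree and out-degree, and then so does the start. For the same reason, the depth labels obey the depth rule. Following decreasing labels backwards shows that every edge can be reached from the start. The table therefore comes from a text.

Every string of $\mathcal G_i'$ other than $\vdash^i$ has a left extension when $i<k$, so these strings are exactly the $i$-grams of the new text. The depth labels are its true depths. By induction from length $k$ down, all labels are its true types. Consequently the text belongs to $\mathcal T(x)$, and different labeled structures give different tables. $\square$

We can now match the upper bound of Theorem 1.

**Theorem 2** Let $1/\ln n\le\delta\le0.9$. For every text $x$,
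$$D(x)-O(\Delta(x))\le\hat R(\mathcal T(x))\le\hat R(p_{\rm KN},\mathcal T(x))\le D(x)+O(\Delta(x)).$$
Moreover, for every estimator $q$ and every $t>0$, all but a fraction $e^{-t}$ of the texts $y\in\mathcal T(x)$ satisfy
$$\ln\frac{q(y)}{p_{\rm KN}(y)}\le O(\Delta(x))+t.$$

**Proof:** A sum of $K$ positive integers is at most $K$ times their product, so $\sum_u\ln c(u\,\cdot)\le L+N$. The first inequality now follows from (1) and Lemmas 1 and 3. The last follows from Theorem 1, because $D$, $L$, and $N$ are constant on $\mathcal T(x)$.

Since $\hat p$ is also constant there, $\hat R(\mathcal T(x))=\ln(|\mathcal T(x)|\,\hat p(x))$. Hence every $y\in\mathcal T(x)$ satisfies
$$-\ln p_{\rm KN}(y)\le\ln|\mathcal T(x)|+O(\Delta(x)).\tag{7}$$
At most a fraction $e^{-t}$ of these texts can have $q(y)>e^t/|\mathcal T(x)|$. $\square$

The estimator $q$ may be designed for the profile of $x$. If it gives equal probabilities to texts with equal profiles, then $q(x)\le1/|\mathcal T(x)|$, and by (7) it gains at most $O(\Delta(x))$ over Kneser-Ney on *every* text.

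To interpret the error term, suppose that the fraction of distinct $k$-grams occurring at least $t$ times is $O(t^{-\alpha})$ for some fixed $\alpha>0$. Then $L=O(N)$. If also $\ell$ is at most a power of $\ln n$ and $\ln V=O(N)$, then $\Delta=O(N\ln\ln n)$. Kneser-Ney then attains the minimax redundancy, with its leading constant, whenever $D/N$ grows faster than $\ln\ln n$.

Theorem 2 also holds for modified Kneser-Ney [2] with fixed discounts $0<\delta_j<j$, $j=1,2,3$. Its escape factors are at least $(\min_j\delta_j)N_{1+}(u\,\cdot)/a(u\,\cdot)$, and its repeat factor at count $t$ is at least $e^{-O(1/t)}t/a(u\,\cdot)$. The proof of Theorem 1 therefore gives redundancy at most $D+O(L+N)$.

### 5.3 The Doubly Logarithmic Gap

The gain of $\ln\ln n$ per gram permitted by Theorem 2 can actually occur.

**Theorem 3** Let $k=2$. There are arbitrarily long texts $x$, with $\ell=3$ and $L+\ln V=O(N)$, such that for every $\delta\in(0,1)$ and every $y\in\mathcal T(x)$,
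$$-\ln p_{\rm KN}(y)\ge\ln|\mathcal T(x)|+N\ln\ln n-O(N).$$

**Proof:** Let the words be $v_1,\ldots,v_m,w_1,\ldots,w_m$, and let $x$ contain the sentence $v_iw_j$ once for each pair with $ij\le m$. Put $r_i=\lfloor m/i\rfloor$. There are $S=\sum_ir_i=m\ln m+O(m)$ sentences, and $n=3S$, $N=S+2m$, and $L=2\sum_i\ln r_i=O(m)$.

The graph of the pairs $(i,j)$ has nested neighborhoods, and so is determined by its degrees. Hence every $y\in\mathcal T(x)$ is obtained by renaming words and reordering sentences, and $|\mathcal T(x)|\le(2m)!\,S!$.

After $s\ge1$ sentences there are at least $s$ distinct bigrams. By (2), the unigram probability of any word $w$ is then at most $\max(a(w),1)/s$. A first word has continuation count at most 1. If it has occurred $c$ times, (2) therefore gives it probability at most $\max(c,1)/s$. A second word always forms a new bigram, so it obeys the same bound. Thus
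$$p_{\rm KN}(y)\le\left(\frac{\prod_ir_i!}{(S-1)!}\right)^2.$$
Since $2\sum_ir_i\ln r_i\le m\ln^2m+O(m\ln m)=S\ln m+O(S)$, we obtain
$$\ln\big(p_{\rm KN}(y)\,|\mathcal T(x)|\big)\le-S\ln(S/m)+O(S)=-N\ln\ln n+O(N).\qquad\square$$

## 6 Worst-Case Comparison of Language Models

In natural text, the number of distinct $i$-grams grows roughly as a power of the length, an observation known as Heaps' law. Fix exponents
$$0<\beta_1<\cdots<\beta_k<1,\qquad\beta_{i+j}<\beta_i+\beta_j\quad\text{for }i+j\le k.$$
The second condition says that most concatenations of shorter grams do not occur. Let $\mathcal H$ be the set of all texts of length $n$ with $N_i\le n^{\beta_i}$ for every $i$. We assume that $V$ is at least $n^{\beta_1}$ and at most a fixed power of $n$. There is no restriction on the counts or the sentence lengths.

Define $\gamma=\min_{0<i<k}(\beta_i+\beta_{k-i})$ and
$$A=(\gamma-\beta_k)\,n^{\beta_k}\ln n,\qquad B=(1-\beta_k)\,n^{\beta_k}\ln n.$$
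Roughly, $A$ is the cost of learning which $k$-grams occur, and $B/2$ is the cost of learning their probabilities. Backing off with ordinary counts adds $B$, and using a constant backoff weight adds $B$ again.

### 6.1 The Minimax Redundancy

Both lower bounds of this section use the following sentences. Put $\beta_0=0$, $\epsilon_j=\beta_j-\beta_{j-1}$ for $1\le j<k$, and $\epsilon_k=\gamma-\beta_{k-1}$. These numbers are positive, and any $i<k$ consecutive ones add up to at most $\beta_i$.

Choose disjoint sets of words $\mathcal W_1,\ldots,\mathcal W_k$ of sizes $W_j=\lfloor n^{\epsilon_j}/(2k)\rfloor$. Call an element of $\mathcal W_1\times\cdots\times\mathcal W_{k-1}$ a *prefix*. There are $U=\Theta(n^{\beta_{k-1}})$ prefixes. Let
$$K=\Big\lfloor\Big(1-\frac1{\ln n}\Big)\frac{n^{\beta_k}}U\Big\rfloor,\qquad C=\Big\lfloor\frac n{2(k+1)KU}\Big\rfloor.$$
Then
$$KU\ln\frac{W_k}K=A+o(B),\qquad KU\ln C=B+o(B),\qquad KU+U\ln n=o(B).\tag{8}$$

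Consider a text whose nonempty sentences each consist of a prefix and a word of $\mathcal W_k$, with at most $K$ distinct last words per prefix. For $i<k$, each of the $k+1$ positions in a sentence contributes at most $n^{\beta_i}/(2k)$ distinct $i$-grams. There are at most $KU+O(U)$ distinct $k$-grams. So for large $n$ the text belongs to $\mathcal H$.

**Theorem 4** The minimax redundancy of $\mathcal H$ is
$$\hat R(\mathcal H)=A+\Big(\frac12+o(1)\Big)B.$$
Kneser-Ney smoothing with $\delta=1/\ln n$ attains it, simultaneously for all choices of the exponents.

**Proof:** Choose $i$ with $\beta_i+\beta_{k-i}=\gamma$. For $x\in\mathcal H$, the chain rule gives
$$I_k\le I(X_1^i;X_{i+1}^k)\le\ln\frac{(N_i+1)N_{k-i}}N\le\ln\frac{2n^\gamma}N.$$
By concavity, $L\le N\ln(n/N)$. The function $t\ln(eM/t)$ increases for $t\le M$, so $NI_k\le A+o(B)$ and $L\le B+o(B)$. The remaining terms of $D$ are $O(n^{\beta_{k-1}}\ln n)=o(B)$. Theorem 1 yields the upper bound.

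For the lower bound, let every prefix occur $KC$ times with exactly $K$ distinct last words, and fill the rest of the text with empty sentences. By (8), the number of tables is
$$\left[\binom{W_k}K\binom{KC-1}{K-1}\right]^U\ge\exp(A+B-o(B)).$$
By Lemma 1 and the bound on $L$, each contributes at least $\exp(-B/2-o(B))$ to the sum in (1). $\square$

### 6.2 Absolute Discounting and Jelinek-Mercer

**Theorem 5** Suppose also that $V\ge n$. With the best choice of their parameters,
$$\hat R(p_{\rm abs},\mathcal H)=A+\Big(\frac32+o(1)\Big)B,\qquad\hat R(p_{\rm JM},\mathcal H)=A+\Big(\frac52+o(1)\Big)B.$$
The lower bounds hold even if the parameters are chosen after seeing the text.

**Proof:** *Upper bounds.* We compare with the factors in (4) for $\delta=1/\ln n$. Each is at most 1, and the proofs of Theorems 1 and 4 show that their product is at least $\hat p(x)\exp(-A-B/2-o(B))$.

Absolute discounting with the same $\delta$ has the same factors in the longest contexts. It remains to bound its backoff probabilities at the positions where the $k$-gram is new. At no more than $N_{k-1}$ of them the $(k-1)$-gram is new too. These cost $O(\ln n)$ each, and $o(B)$ in total.

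At any other such position, let $uw$ be the $(k-1)$-gram, and let $c_u$ be the final value of $c(u\,\cdot)$. The backoff probability is at least $(a(uw)-\delta)/c_u$. The corresponding factor in (4) has the same numerator and denominator $a(u\,\cdot)$. For each $u$, these denominators are distinct integers between 1 and the final value $m_u\le c_u$ of $a(u\,\cdot)$. Since $\sum_um_u=N$ and $\sum_uc_u=n$, the additional cost is at most
$$\sum_u\ln\frac{c_u^{m_u}}{m_u!}\le\sum_um_u\ln\frac{e\,c_u}{m_u}\le N\ln\frac{en}N\le B+o(B).$$

For Jelinek-Mercer, take $\lambda=n^{\beta_k-1}$ in the longest contexts and weight $1/2$ in the others. The estimates for the backoff probabilities still hold, with a further total cost of $O(N)$. In a longest context $u$, the $j$-th distinct symbol is preceded by at least $j-1$ occurrences of $u$. So if $u$ occurs $m$ times and is followed by $d$ distinct symbols, its escape and repeat factors multiply to at least
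$$\lambda^d(1-\lambda)^m\,\frac{(d-1)!\prod_w(c(uw)-1)!}{(m-1)!}\ge\lambda^d(1-\lambda)^mF_u.$$
This adds at most $N\ln(1/\lambda)+O(n\lambda)\le B+o(B)$.

*A difficult text.* Number $\mathcal W_1$ and $\mathcal W_k$ from zero. To each prefix with first word $v$, assign the last words $vK,\ldots,vK+K-1$ modulo $W_k$. Since $\gamma<\beta_1+\beta_k$, we have $W_1K\ge W_k$ for large $n$. Each last word is therefore assigned to $O(W_1K/W_k)$ values of $v$.

A *round* consists of $U$ sentences, one for each prefix $vz$, where $v$ denotes its first word. In a *filler round* that sentence is $fzf'$, for two additional words $f$ and $f'$. In a *main round* it is $vzw$, where $w$ runs cyclically, from round to round, through the $K$ assigned words. We call each successive block of $K$ main rounds a *cycle*.

For $1\le J\le C$, the text $x_J$ consists of $M$ filler rounds, then $J$ cycles, and then fewer than $(k+1)U$ empty sentences. Here $M=\lfloor n/((k+1)U)\rfloor-KJ\ge KC$. The filler adds $o(n^{\beta_i})$ distinct $i$-grams for $i<k$ and $O(U)$ distinct $k$-grams, so $x_J\in\mathcal H$.

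Each model's prediction is a convex combination of the uniform distribution and of relative frequencies, possibly discounted. Hence, for all parameter values,
$$p(w|u)\le\max\Big\{\frac1V,\ \max_{\tilde u}\frac{c(\tilde uw)}{c(\tilde u\,\cdot)-N_{1+}(\tilde u\,\cdot)}\Big\},\tag{9}$$
where $\tilde u$ ranges over the suffixes of $u$ already seen as contexts, and a ratio with zero denominator is infinite.

*Positions other than the last words of main rounds.* We show that here the models gain at most $O(U\ln n)$ over $\hat p$. The word $f'$ and the end markers of nonempty sentences have maximum-likelihood probability 1, so nothing is gained on them.

A word in position $j$, where $1<j<k$, has maximum-likelihood probability $1/W_j$. Within a round, each nonempty suffix of its context is followed equally often by all words of $\mathcal W_j$. The empty context sees each of these words $U/W_j$ times per round, and sees $O(U)$ distinct symbols in all. Thus in the $r$-th filler round or the $r$-th main round, (9) is at most $(1+O(1/r))/W_j$ once $r$ exceeds a constant. Summing over the rounds, the gain is $O(U\ln n)$.

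The maximum-likelihood codelength of the first symbols of all sentences is
$$U\Big[KJ\ln W_1+\ln\binom{M+KJ}{KJ}\Big]+O(U\ln n).$$
In the $r$-th main round, (9) bounds the probability of each first word by
$$\Big(1+O\Big(\frac1M\Big)\Big)\frac r{(M+r)W_1}.$$
Multiplying over the main rounds gives the same codelength, up to $O(U\ln n)$.

*Last words of main rounds.* Consider a proper suffix of a prefix, and suppose that it precedes the last word in $h$ sentences of each round. Then $h\ge W_1$. Because of the filler, its denominator in (9) is at least $KCh/2$ for large $n$. During cycle $t$, its numerator is $O(thK/W_k)$. Also $V\ge n\ge CW_k$. So in cycle $t$ the backoff probability of the last word is at most
$$b_t=O\Big(\frac t{CW_k}\Big),$$
and $b_t\le1/(4K)$ for large $n$.

Fix a prefix. In the first cycle all its last words are new, and each has probability at most $b_1$. In a cycle $t\ge2$, the last word has followed the prefix $t-1$ times, and the prefix has occurred $s<Kt$ times. Absolute discounting assigns it at most
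$$\frac{t-1-\delta+\delta Kb_t}s\le\frac{t-1}s.$$
The last words of this prefix therefore have probability at most
$$b_1^K\,\frac{((J-1)!)^K\,(K-1)!}{(KJ-1)!}.\tag{10}$$
Their maximum-likelihood probability is $K^{-KJ}$. By Stirling's formula, the redundancy per prefix is at least $K\ln(CW_k/K)+\frac12K\ln J-O(K)$. Summing over the prefixes and using (8),
$$\hat R(p_{\rm abs},x_J)\ge A+B+\tfrac12KU\ln J-o(B).\tag{11}$$

For Jelinek-Mercer, let $\lambda$ be the weight of the longest contexts. In the first cycle, every last word but the first has probability at most $\lambda b_1$. In later cycles $b_t\le(t-1)/(2s)$, so the probability is at most $(1-\lambda/2)(t-1)/s$. The bound (10) is thus multiplied by
$$\lambda^{K-1}(1-\lambda/2)^{K(J-1)}\le\big(\lambda e^{-\lambda(J-1)/2}\big)^{K-1}\le(2/J)^{K-1},$$
and
$$\hat R(p_{\rm JM},x_J)\ge A+B+\tfrac32KU\ln J-o(B).\tag{12}$$
Taking $J=C$ in (11) and (12) completes the proof. $\square$

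The text $x_1$ shows that Theorem 2 fails for these two models. It has $L=O(U\ln n)$ and $\Delta=O(N\ln\ln n)$, so Kneser-Ney has redundancy at most $A+o(B)$ throughout $\mathcal T(x_1)$. By (11) and (12), the other two models lose a further $(1-\beta_k-o(1))N\ln n$.

The lower-bound argument also applies to additive rules, with $1/V$ in place of $b_1$. Their redundancy on $x_C$ is at least $A+\frac12B+KU\ln(V/W_k)-o(B)$. When $V\ge n^2$, this exceeds the redundancies of all three backoff models.

## 7 Discussion

Worst-case redundancy, proposed in [1] as a criterion for smoothing, separates the standard backoff models and identifies an optimal one. The minimax redundancy of the texts with a given profile is their dictionary cost, up to $O(\Delta)$, and Kneser-Ney attains it without knowing the profile. Under Heaps' law, over a large vocabulary, the three models pay $\frac12$, $\frac32$, and $\frac52$ times the logarithm of the average count for each distinct $k$-gram, in addition to a cost $A$ common to all.

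The two gaps have separate causes. One is the use of ordinary counts for backoff, which lets frequent grams dilute the probability of the words that appear in new ones. The other is a backoff weight that ignores how often a context has produced new words.

This agrees with the design that performed best in [1]: the interpolated additive model with Kneser-Ney backoff, weights clustered by average count, and additive constants that turned out to be negative. If its additive constant is $-\delta$ and its backoff weight is $\delta$ divided by the average count $a(u\,\cdot)/N_{1+}(u\,\cdot)$, that model is exactly (2).

The results are asymptotic and concern sequential prediction. They do not resolve differences of a constant number of bits per distinct gram, such as those measured among the variants of Kneser-Ney. A second-order analysis would be needed for that. It would also be interesting to find a practical method that closes the gap of Theorem 3, to remove the dependence on sentence length from Theorem 2, and to let the order $k$ grow with the text.

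## References

[1] N. Jevtić and A. Orlitsky. A universal compression perspective of smoothing. Manuscript, University of California, San Diego.

[2] S. F. Chen and J. Goodman. An empirical study of smoothing techniques for language modeling. *Computer Speech and Language*, 13:359–394, 1999.

[3] R. Kneser and H. Ney. Improved backing-off for m-gram language modeling. In *Proceedings of ICASSP*, 1:181–184, 1995.

[4] H. Ney, U. Essen, and R. Kneser. On structuring probabilistic dependences in stochastic language modeling. *Computer Speech and Language*, 8:1–38, 1994.

[5] F. Jelinek and R. L. Mercer. Interpolated estimation of Markov source parameters from sparse data. In *Proceedings of the Workshop on Pattern Recognition in Practice*, pages 381–397, 1980.

[6] Yu. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23(3), 1987.

[7] P. Jacquet and W. Szpankowski. Markov types and minimax redundancy for Markov sources. *IEEE Transactions on Information Theory*, 50(7), 2004.

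[8] W. Szpankowski and M. J. Weinberger. Minimax pointwise redundancy for memoryless models over large alphabets. *IEEE Transactions on Information Theory*, 58(7), 2012.

[9] M. Hutter. Sparse adaptive Dirichlet-multinomial-like processes. In *Proceedings of COLT*, 2013.

[10] A. Orlitsky, N. P. Santhanam, and J. Zhang. Universal compression of memoryless sources over unknown alphabets. *IEEE Transactions on Information Theory*, 50:1469–1481, 2004.

[11] J. Acharya, H. Das, A. Jafarpour, A. Orlitsky, and A. T. Suresh. Tight bounds for universal compression of large alphabets. In *Proceedings of ISIT*, 2013.

[12] A. K. Dhulipala and A. Orlitsky. Universal compression of Markov and related sources over arbitrary alphabets. *IEEE Transactions on Information Theory*, 52(9), 2006.

[13] Y. W. Teh. A hierarchical Bayesian language model based on Pitman-Yor processes. In *Proceedings of COLING-ACL*, 2006.

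[14] S. Goldwater, T. L. Griffiths, and M. Johnson. Interpolating between types and tokens by estimating power-law generators. In *Advances in Neural Information Processing Systems 18*, 2006.

[15] N. P. Santhanam, A. D. Sarwate, and J. O. Woo. Redundancy of exchangeable estimators. arXiv:1407.5383, 2014.

[16] M. Falahatgar, M. I. Ohannessian, A. Orlitsky, and V. Pichapati. The power of absolute discounting: all-dimensional distribution estimation. In *Advances in Neural Information Processing Systems 30*, 2017.

[17] M. Falahatgar, M. I. Ohannessian, A. Orlitsky, and V. Pichapati. Towards competitive N-gram smoothing. In *Proceedings of AISTATS*, 2020.

[18] Y. Han, J. Niles-Weed, Y. Shen, and Y. Wu. Besting Good-Turing: optimality of non-parametric maximum likelihood for distribution estimation. arXiv:2509.07355, 2025.

[19] T. van Aardenne-Ehrenfest and N. G. de Bruijn. Circuits and trees in oriented linear graphs. *Simon Stevin*, 28:203–217, 1951.

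[20] A. Moffat. Implementing the PPM data compression scheme. *IEEE Transactions on Communications*, 38(11), 1990.

[21] J. Pitman. Exchangeable and partially exchangeable random partitions. *Probability Theory and Related Fields*, 102:145–158, 1995.

[22] C. Bordenave and P. Caputo. Large deviations of empirical neighborhood distribution in sparse random graphs. *Probability Theory and Related Fields*, 163, 2015.

[23] P. Delgosha and V. Anantharam. Universal lossless compression of graphical data. *IEEE Transactions on Information Theory*, 66(11), 2020.

[24] B. D. McKay. Asymptotics for 0-1 matrices with prescribed line sums. In *Enumeration and Design*. Academic Press, 1984.
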